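# Large neighborhood path-following algorithms for semidefinite optimization beyond the commutative class, with $O(\sqrt n\log\frac{\mathrm{Tr}(X^0S^0)}{\epsilon})$ iteration complexity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Li and Terlaky proved that the Ai–Zhang large neighborhood method solves semidefinite optimization problems in $O(\eta\sqrt{\kappa_\infty n}\,L)$ iterations, where $L=\log(\mathrm{Tr}(X^0S^0)/\epsilon)$, provided that each scaling matrix $P$ makes $PXSP^{-1}$ symmetric. Here $\eta$ is a neighborhood parameter and $\kappa_\infty$ is a condition number of the scalings. We remove $\kappa_\infty$ and go beyond this commutative class. For fixed neighborhood parameters and a feasible starting point in the neighborhood, we prove the bound $O(\sqrt n\,L)$ in three settings.

First, it holds for the Li–Terlaky algorithm with $\eta=1$, extended to all $P$ for which the symmetric part of $PXSP^{-1}$ is positive semidefinite. This lowers their bound for the H..K..M directions by a factor $\sqrt n$. Second, with a different pair of right-hand sides, it holds for the entire Monteiro–Zhang family, including the AHO direction, in large neighborhoods where the eigenvalue ratio of $XS$ is at most a fixed $K<9$. The number 9 cannot be increased. Third, if the Newton equation is balanced before it is symmetrized, the second algorithm has the same bound for every nonsingular $P$, with no restriction on the eigenvalue ratio.

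**Keywords:** interior point methods, large neighborhood, Monteiro–Zhang family, AHO direction, semidefinite optimization.

## 1 Introduction

Primal-dual Interior Point Methods (IPMs) for semidefinite optimization (SDO) follow the curve $XS=\mu I$ by Newton steps. Since $XS$ is not symmetric, the Newton equation is first symmetrized by the map

$$H_P(M)=\tfrac12\left[PMP^{-1}+(PMP^{-1})^T\right],\tag{1.1}$$

where $P$ is a nonsingular scaling matrix [9, 19]. This produces the Monteiro–Zhang (MZ) family of directions. It contains the Nesterov–Todd (NT) direction [13], the H..K..M directions [4, 5, 9], given by $P=S^{1/2}$ and $P=X^{-1/2}$, and the Alizadeh–Haeberly–Overton (AHO) direction [2], given by $P=I$. The NT and H..K..M scalings belong to the *commutative class*, in which $PXSP^{-1}$ is symmetric. The AHO scaling in general does not.

In a small neighborhood of the central path the choice of $P$ is immaterial: Monteiro [10] proved an $O(\sqrt nL)$ iteration bound for the whole family. For large neighborhoods, Monteiro and Zhang [12] analyzed the commutative class and obtained $O(\sqrt{\kappa_\infty}\,nL)$. The condition number $\kappa_\infty$ equals 1 for NT and is $O(n)$ for H..K..M.

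Ai and Zhang [1] reached $O(\sqrt nL)$ in a large neighborhood for linear complementarity problems, by giving separate step lengths to the positive and negative parts of the Newton right-hand side. Li and Terlaky [6, Theorem 5.15] carried this over to SDO and proved the bound $O(\eta\sqrt{\kappa_\infty n}\,L)$ for the commutative class. The dependence on the scaling persists in later variants. For example, the method of [14] takes $O(\sqrt nL)$ iterations with NT and $O(nL)$ with H..K..M. Among recent papers, the large neighborhood method of [18] uses NT scaling, while the AHO method of [8] stays in a small neighborhood.

Outside the commutative class, even the existence of the direction needs an assumption. Shida, Shindoh and Kojima [15] and Todd, Toh and Tütüncü [16] obtained existence from semidefiniteness of the symmetrized product. Monteiro and Zanjácomo [11] obtained it from a centrality condition, and Tunçel and Wolkowicz [17] strengthened both conditions. These are not complexity results.

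In this paper we show that conditions of both kinds also give $O(\sqrt nL)$ iteration bounds. For fixed parameters the comparison is as follows.

| Scaling | Large neighborhood | Bound in [6], $\eta=1$ | This paper |
|---|---|---|---|
| H..K..M | that of [6] | $O(nL)$ | $O(\sqrt nL)$ |
| commutative class | that of [6] | $O(\sqrt{\kappa_\infty n}L)$ | $O(\sqrt nL)$ |
| $H_P(XS)\succeq0$ | that of [6] | not covered | $O(\sqrt nL)$ |
| any $P$, e.g., AHO | eigenvalue ratio $\le K<9$ | not covered | $O(\sqrt nL)$ |
| any $P$, balanced equation | that of [6] | not covered | $O(\sqrt nL)$ |

The first three rows hold for Algorithm 1, which uses the directions of [6] whenever $P$ is commutative. All five hold for Algorithm 2, which combines an affine scaling direction with a corrector, in the spirit of Mizuno, Todd and Ye [7]. Starting points that need $\eta>1$ in [6] are handled, with no factor $\eta$, by enlarging the neighborhood. We know of no earlier polynomial bound for the AHO direction, or for the entire MZ family, in a large neighborhood.

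The analysis does not estimate the symmetrized product $H_P(\Delta X\Delta S)$, which is the source of $\kappa_\infty$. It expands a function of the eigenvalues of $XS$ directly. For a noncommutative scaling these eigenvalues do not move as the right-hand side prescribes, even to first order. We show that their movement still makes an acute angle with the prescribed one, and that this suffices. The tool is a quantitative form of the antitone subspace condition of [15], which we call the margin.

Section 2 states the problem and Section 3 introduces the neighborhood. Section 4 gives the directions and the algorithms, and Section 5 proves the complexity bounds. Section 6 concludes.

### 1.1 Notations

We write $\mathcal S^n$ for the real symmetric $n\times n$ matrices. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or the spectral norm of a matrix, and $\|\cdot\|_F$ is the Frobenius norm. For real $x$, let $x^+=\max\{x,0\}$ and $x^-=\min\{x,0\}$. If $M=G\,\mathrm{diag}(\lambda_i)\,G^{-1}$ has real eigenvalues, then $f(M)=G\,\mathrm{diag}(f(\lambda_i))\,G^{-1}$. In particular, this defines $M^+$ and $M^-$.

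## 2 Semidefinite Optimization Problem

Let $C\in\mathcal S^n$ and $b\in\mathbb R^m$, and let $A_1,\dots,A_m\in\mathcal S^n$ be linearly independent. The primal and dual problems are

$$\min\{\mathrm{Tr}(CX):\ \mathrm{Tr}(A_iX)=b_i,\ i=1,\dots,m,\ X\succeq0\},$$

$$\max\Big\{b^Ty:\ \sum_iy_iA_i+S=C,\ S\succeq0\Big\}.$$

Let $\mathcal F^0$ be the set of feasible triples $(X,y,S)$ with $X,S\succ0$. At such a point the duality gap is $\mathrm{Tr}(XS)$, and $XS$ is diagonalizable with positive eigenvalues. We put

$$\mu=\frac{\mathrm{Tr}(XS)}n,\qquad t_i=\frac{\lambda_i(XS)}{\mu},\qquad v_i=\sqrt{t_i},\qquad V=\mathrm{diag}(v).$$

Thus $\|v\|^2=n$, and the central path is the set where all $t_i=1$. Given $(X^0,y^0,S^0)\in\mathcal F^0$ and $0<\epsilon\le\mathrm{Tr}(X^0S^0)/2$, we seek a feasible point with gap at most $\epsilon$. Throughout, $L=\log(\mathrm{Tr}(X^0S^0)/\epsilon)$.

## 3 Neighborhood

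Fix parameters $0<\tau<1<\Gamma\le\infty$ and $0<\beta\le1/4$. The classical large neighborhoods are

$$\mathcal N_\infty(\tau,\Gamma)=\{(X,y,S)\in\mathcal F^0:\ \tau\le t_i\le\Gamma\text{ for all }i\},$$

where $\Gamma=\infty$ gives the negative infinity neighborhood. For $0<\tau_2<\tau_1<1$ and $\eta\ge1$, the neighborhood of [6] is

$$\mathcal N(\tau_1,\tau_2,\eta)=\Big\{(X,y,S)\in\mathcal N_\infty(\tau_2,\infty):\ \sum_i[(\tau_1-t_i)^+]^2\le\eta^2(\tau_1-\tau_2)^2\Big\}.$$

We use a version with an optional upper threshold. Reading $t/\infty$ as $0$, define

$$\phi(t)=[(1-t/\tau)^+]^2+[(t/\Gamma-1)^+]^2,\qquad\Psi=\Big(\sum_i\phi(t_i)\Big)^{1/2},$$

$$\widehat{\mathcal N}(\tau,\Gamma,\beta)=\{(X,y,S)\in\mathcal F^0:\ \Psi\le\beta\}.$$

**Proposition 3.1** *The following relations hold.*

1. $\mathcal N_\infty(\tau,\Gamma)\subseteq\widehat{\mathcal N}(\tau,\Gamma,\beta)\subseteq\mathcal N_\infty((1-\beta)\tau,(1+\beta)\Gamma)$.
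2. $\widehat{\mathcal N}(\tau,\infty,\beta)=\mathcal N(\tau,(1-\beta)\tau,1)$.
3. $\mathcal N(\tau_1,\tau_2,\eta)\subseteq\widehat{\mathcal N}(\tau_2,\infty,\beta)$ *for every* $\eta\ge1$.

**Proof.** We have $\Psi=0$ on $\mathcal N_\infty(\tau,\Gamma)$, and $\Psi\le\beta$ forces $\phi(t_i)\le\beta^2$ for each $i$. This gives the first statement. The other two follow from it and the definitions. ∎

Hence $\widehat{\mathcal N}$ is a large neighborhood. To describe how $\Psi$ changes, let

$$g(t)=-\tfrac12t\phi'(t)=\frac t\tau\Big(1-\frac t\tau\Big)^+-\frac t\Gamma\Big(\frac t\Gamma-1\Big)^+.$$

In the next estimate the remainder does not depend on the largest $t_i$, which may be of order $n$.

**Lemma 3.2** *Let $(X,y,S)\in\widehat{\mathcal N}(\tau,\Gamma,\beta)$, and let $A,B\in\mathcal S^n$ satisfy $\rho:=\|A\|_F+\|B\|_F\le1/4$. The eigenvalues $t_i^*$ of $(I+A)V(I+B)V$ satisfy*

$$\sum_i\phi(t_i^*)\le\Psi^2-2\sum_ig(t_i)(A_{ii}+B_{ii})+10\rho^2.$$

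**Proof.** The $t_i^*$ are the eigenvalues of $T=(I+A)^{1/2}V(I+B)V(I+A)^{1/2}$. We apply Lemma A.1 to each term of $\phi$.

For the first term take $p=-1$, $Z=\tau V^{-2}$ and $\psi(x)=[(1-1/x)^+]^2$. Then $Z_*=\tau T^{-1}$, and $\psi''(x)=(6-4x)/x^4\le2$ for $x>1$. For the second term, present only if $\Gamma<\infty$, take $p=1$, $Z=V^2/\Gamma$ and $\psi(x)=[(x-1)^+]^2$. Then $Z_*=T/\Gamma$.

In both cases $\psi$ is continuously differentiable, $\psi(x)-x^2$ is concave, and $Z\preceq\frac43I$ by Proposition 3.1. Moreover $|\psi'|\le2\sqrt\psi$, so $\|\psi'(Z)\|_F\le2\Psi\le1/2$. By the chain rule, the two coefficients $pZ_{ii}\psi'(Z_{ii})$ add up to $t_i\phi'(t_i)=-2g(t_i)$. Adding the two estimates proves the claim. ∎

Define $a,c\in\mathbb R^n$ by

$$a_i=\frac{g(t_i)}{v_i},\qquad c=a-\frac{v^Ta}{n}\,v.\tag{3.1}$$

The vector $-2c$ will serve as the gradient of $\Psi^2$. To bound it from below, put

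$$\omega=\tfrac12\sqrt{3(1-\tau)}\ \text{ if }\Gamma=\infty,\qquad\omega=\frac{3\tau}{4\Gamma}\sqrt{(1-\tau)(\Gamma-1)}\ \text{ if }\Gamma<\infty.$$

In both cases $0<\omega\le1$.

**Lemma 3.3** *On $\widehat{\mathcal N}(\tau,\Gamma,\beta)$ we have $\sqrt\tau\|c\|\ge\omega\Psi$. If $\Gamma=\infty$, then also $\sqrt\tau\|c\|\le\Psi$.*

**Proof.** Note that $\|c\|^2=\|a\|^2-(v^Ta)^2/n$ and that all $t_i\ge3\tau/4$. If $t_i<\tau$, then $a_i>0$ and $a_i^2=t_i\phi(t_i)/\tau^2$. If $t_i>\Gamma$, then $a_i<0$ and $a_i^2=t_i\phi(t_i)/\Gamma^2$. Otherwise $a_i=0$.

If $v^Ta\ge0$, the Cauchy–Schwarz inequality on the indices with $t_i<\tau$ gives $(v^Ta)^2\le n\tau\|a\|^2$. Hence $\|c\|^2\ge(1-\tau)\|a\|^2$. For $\Gamma=\infty$ this is the only case, and $\frac34\Psi^2\le\tau\|a\|^2\le\Psi^2$ gives both claims.

Now let $\Gamma<\infty$, so that $\|a\|^2\ge3\Psi^2/(4\Gamma)$. At least $n(1-1/\Gamma)$ indices have $t_i\le\Gamma$. Thus, if $v^Ta<0$,

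$$(v^Ta)^2\le\|a\|^2\sum_{t_i>\Gamma}t_i\le n\Big(1-\tfrac34\tau(1-1/\Gamma)\Big)\|a\|^2.$$

For either sign of $v^Ta$ we get $\|c\|^2\ge\frac34\tau(1-\tau)(1-1/\Gamma)\|a\|^2\ge\omega^2\Psi^2/\tau$. ∎

## 4 Search Direction

For a nonsingular $P$ and a right-hand side of the form $R=\mu f(XS/\mu)$, consider the system

$$\mathrm{Tr}(A_i\Delta X)=0\ \ (i=1,\dots,m),\qquad\sum_i\Delta y_iA_i+\Delta S=0,\tag{4.1a}$$

$$H_P\big(\mathcal T(\Delta X\,S+X\Delta S-R)\big)=0,\tag{4.1b}$$

in the unknowns $\Delta X,\Delta S\in\mathcal S^n$ and $\Delta y\in\mathbb R^m$. When $\mathcal T$ is the identity we call (4.1) the *standard system*. This is the usual MZ system.

The *balanced system* uses

$$\mathcal T(M)=\sum_{t,t'}\frac{\Pi_tM\Pi_{t'}}{\sqrt{t+t'}},\tag{4.2}$$

where $t,t'$ run over the distinct eigenvalues of $XS/\mu$ and $\Pi_t$ are the spectral projectors. If $PXSP^{-1}$ is symmetric, so are the matrices $\widetilde\Pi_t=P\Pi_tP^{-1}$, and

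$$H_P(\mathcal T(M))=\sum_{t,t'}\frac{\widetilde\Pi_tH_P(M)\widetilde\Pi_{t'}}{\sqrt{t+t'}}.$$

This vanishes exactly when $H_P(M)=0$. The two systems therefore agree on the commutative class.

Our first algorithm uses the Ai–Zhang right-hand sides

$$R_-=[\tau\mu I-XS]^-,\qquad R_+=[\tau\mu I-XS]^+.\tag{4.3}$$

We take the two parts before symmetrizing. For commutative $P$ the order does not matter, since then $H_P(R_\pm)=[\tau\mu I-H_P(XS)]^\pm$, and we recover the directions of [6].

The second algorithm uses an affine scaling right-hand side and a corrector:

$$R_{\rm aff}=-XS,\qquad R_{\rm cor}=\mu\,g(XS/\mu)-\Big(\frac1n\sum_ig(t_i)\Big)XS.\tag{4.4}$$

---

**Algorithm 1**

**Input:** $\epsilon>0$; $0<\tau\le4/9$; $0<\beta\le1/4$; $\Gamma=\infty$; a point $(X^0,y^0,S^0)\in\widehat{\mathcal N}(\tau,\Gamma,\beta)$.

**while** $\mathrm{Tr}(XS)>\epsilon$ **do**

1. Choose a nonsingular scaling matrix $P$.
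2. Solve the standard system for the two right-hand sides (4.3).
3. Choose a step length in $[0,1]$ for each direction, so that the combined step ends in $\widehat{\mathcal N}(\tau,\Gamma,\beta)$ and satisfies the gap reduction (5.7).
4. Take the combined step.

**end while**

---

**Algorithm 2**

Proceed as in Algorithm 1 with the following changes. Any $0<\tau<1<\Gamma\le\infty$ is allowed. Step 2 solves the standard or the balanced system for the two right-hand sides (4.4). Step 3 allows any nonnegative step lengths and requires the gap reduction (5.9).

---

Propositions 5.7 and 5.8 construct step lengths that are acceptable in Step 3, so no search is necessary. Any better choice may be used, including an optimal solution of the plane search proposed in [6].

The two directions of an iteration share one coefficient matrix, and their right-hand sides come from one eigenvalue decomposition. For noncommutative $P$ the balanced system can be solved as a dense linear system in $O(n^6)$ operations. We do not claim that it is as cheap as the standard one.

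## 5 Complexity Analysis

We first pass to coordinates in which $X$ and $S$ are the same diagonal matrix. We then bound the margin of the Newton system, and use it to construct the steps.

### 5.1 Scaling Procedure

We use the NT coordinates of [16] for the analysis, whatever $P$ is. Write $X^{1/2}SX^{1/2}=\mu QV^2Q^T$ with $Q$ orthogonal, and let $G=\mu^{-1/4}X^{1/2}QV^{-1/2}$. Then

$$G^{-1}XG^{-T}=G^TSG=\sqrt\mu\,V.$$

Put

$$U=\mu^{-1/2}G^{-1}\Delta XG^{-T},\qquad W=\mu^{-1/2}G^T\Delta SG,\qquad\hat P=PG.$$

Equations (4.1a) imply $\mathrm{Tr}(UW)=0$.

We represent $R=\mu f(XS/\mu)$ by the vector $d$ with entries $d_i=f(t_i)/v_i$, and write $D=\mathrm{diag}(d)$. The right-hand sides $R_\pm$, $R_{\rm aff}$ and $R_{\rm cor}$ correspond to the vectors $d^\pm$, $-v$ and $c$, where $d_i^\pm=(\tau-t_i)^\pm/v_i$.

A direct computation gives $\Delta X\,S+X\Delta S-R=\mu G(UV+VW-VD)G^{-1}$. Hence (4.1b) is equivalent to

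$$(U-\tfrac12D,\ W-\tfrac12D)\in\mathcal K,\tag{5.1}$$

where

$$\mathcal K=\{(U,W)\in\mathcal S^n\times\mathcal S^n:\ H_{\hat P}(\hat{\mathcal T}(UV+VW))=0\}.$$

For the standard system $\hat{\mathcal T}$ is the identity. For the balanced system it divides entry $(i,j)$ by $\sqrt{t_i+t_j}$.

We measure directions in the norm

$$\|U\|_v^2=\sum_{i,j}\frac{2v_iv_j}{t_i+t_j}\,U_{ij}^2,\qquad\text{so that}\qquad\sum_iU_{ii}^2\le\|U\|_v^2\le\|U\|_F^2.$$

With a direction we associate the vector $z$ and the length $\ell$ given by

$$z_i=U_{ii}+W_{ii},\qquad\ell=\|U\|_v+\|W\|_v.$$

Note that $\|z\|\le\ell$. Finally, we say that the system has *margin* $\sigma\in(0,1]$ if

$$-\mathrm{Tr}(UW)\ge\frac\sigma2\left(\|U\|_v^2+\|W\|_v^2\right)\qquad\text{for all }(U,W)\in\mathcal K.\tag{5.2}$$

This property does not involve the data $A_i$, $b$, $C$.

### 5.2 Technical Results

We begin with consequences of skew-symmetry. Arguments of this type go back to Monteiro [10] and Monteiro and Zanjácomo [11].

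**Lemma 5.1** *If $H_{\hat P}(N)=0$, then $\mathrm{Tr}(N)=0$ and $\sum_{i,j}N_{ij}N_{ji}\le0$. For $U,W\in\mathcal S^n$, the matrix $M=UV+VW$ satisfies*

$$\begin{aligned}M_{ij}M_{ji}&=v_iv_j(U_{ij}^2+W_{ij}^2)+(t_i+t_j)U_{ij}W_{ij}\\&=\tfrac14(v_i+v_j)^2(U_{ij}+W_{ij})^2-\tfrac14(v_i-v_j)^2(U_{ij}-W_{ij})^2.\end{aligned}\tag{5.3}$$

*For the standard system, every solution satisfies $v^Tz=v^Td$, and $(U,0)\in\mathcal K$ implies $U=0$.*

**Proof.** The matrix $\hat PN\hat P^{-1}$ is skew-symmetric, so $\mathrm{Tr}(N)=0$ and $\mathrm{Tr}(N^2)\le0$. Identity (5.3) follows from $M_{ij}=v_jU_{ij}+v_iW_{ij}$. For the last two claims, take $N=UV+VW-VD$ and $N=UV$, respectively. ∎

The next proposition restates the antitone condition of [15]. It shows that a standard system has a margin exactly when it is uniquely solvable regardless of the constraints.

**Proposition 5.2** *If system (4.1) has a margin, it has a unique solution for every right-hand side. If a standard system has no margin, it is singular for some choice of constraint matrices.*

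**Proof.** The system is square. A solution of the homogeneous system has $(U,W)\in\mathcal K$ and $\mathrm{Tr}(UW)=0$. By (5.2) we get $U=W=0$, and then $\Delta y=0$ by linear independence.

If there is no margin, compactness of the unit sphere gives a nonzero pair in $\mathcal K$ with $\mathrm{Tr}(UW)\ge0$. The segment joining it to $(I,-I)\in\mathcal K$ avoids the origin and contains a pair with $\mathrm{Tr}(UW)=0$. This pair has $W\ne0$ by Lemma 5.1. It solves the homogeneous system for $m=1$ and $A_1=G^{-T}WG^{-1}$. ∎

We now exhibit margins that depend neither on $n$ nor on any condition number of the scaling.

**Proposition 5.3** *Let $(X,y,S)\in\mathcal F^0$ and let $P$ be nonsingular.*

1. *If $H_P(XS)\succeq0$, the standard system has margin $1/2$.*
2. *If $\lambda_{\max}(XS)\le K\lambda_{\min}(XS)$ with $K<9$, the standard system has margin $(3-\sqrt K)/2$.*
3. *The balanced system has margin $1$.*

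**Proof.** Let $(U,W)\in\mathcal K$ and $M=UV+VW$.

*Part 1.* We make the existence argument of [15, 16] quantitative. The matrix $\widetilde S=\hat P^{-T}V\hat P^{-1}$ is positive definite, so the Lyapunov equation

$$\widetilde S\widetilde Y+\widetilde Y\widetilde S=\hat P^{-T}W\hat P^{-1}$$

has a symmetric solution $\widetilde Y$. Put $Y=\hat P^{-1}\widetilde Y\hat P$. Then $W=VY+Y^TV$.

Since $\hat PM\hat P^{-1}$ is skew-symmetric, it is orthogonal to $\widetilde Y$. Therefore

$$0=\mathrm{Tr}(YM)=\tfrac12\mathrm{Tr}(UW)+\mathrm{Tr}(Y^2V^2)+\sum_{i,j}v_iv_jY_{ij}^2.$$

The middle term equals $\mathrm{Tr}(\widetilde Y^2H_P(XS))/\mu$ and is nonnegative. By the Cauchy–Schwarz inequality,

$$W_{ij}^2=(v_iY_{ij}+v_jY_{ji})^2\le(t_i+t_j)(Y_{ij}^2+Y_{ji}^2).$$

It follows that

$$\|W\|_v^2\le4\sum_{i,j}v_iv_jY_{ij}^2\le-2\,\mathrm{Tr}(UW).$$

Next, $H_{\hat P^{-T}}(WV+VU)=H_{\hat P}(M)=0$ and $H_{\hat P^{-T}}(V^2)=H_{\hat P}(V^2)\succeq0$. The same argument, with $\hat P^{-T}$ in place of $\hat P$ and with $U$ and $W$ exchanged, gives $\|U\|_v^2\le-2\,\mathrm{Tr}(UW)$. Adding the two bounds yields (5.2) with $\sigma=1/2$.

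*Part 2.* Let $\xi=(\sqrt K-1)/2\in[0,1)$. Then $v_i+v_j\ge2v_{\min}$ and $|v_i-v_j|\le2\xi v_{\min}$. Lemma 5.1 with $N=M$ gives $\|U+W\|_F^2\le\xi^2\|U-W\|_F^2$, that is,

$$-\mathrm{Tr}(UW)\ge\frac12\cdot\frac{1-\xi^2}{1+\xi^2}\left(\|U\|_F^2+\|W\|_F^2\right).$$

Now use $\|\cdot\|_F\ge\|\cdot\|_v$ and $(1-\xi^2)/(1+\xi^2)\ge1-\xi=(3-\sqrt K)/2$.

*Part 3.* Apply Lemma 5.1 to $N_{ij}=M_{ij}/\sqrt{t_i+t_j}$. The first line of (5.3) gives

$$0\ge\sum_{i,j}N_{ij}N_{ji}=\tfrac12\left(\|U\|_v^2+\|W\|_v^2\right)+\mathrm{Tr}(UW).\qquad∎$$

The class in Part 1 is much larger than the commutative class. With $\Omega=P^TP$, its defining condition reads $\Omega XS+SX\Omega\succeq0$. This describes a convex cone of full dimension $n(n+1)/2$, with $\Omega=S$ in its interior. Commutativity means $\Omega XS=SX\Omega$, which leaves only $n$ dimensions when the eigenvalues of $XS$ are distinct.

When the system has a margin, we write $z(d)$ and $\ell(d)$ for the quantities belonging to the right-hand side $d$. The map $d\mapsto z(d)$ is linear. In general $z(d)\ne d$, and the following lemma takes the place of that identity.

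**Lemma 5.4** *Suppose that the system has margin $\sigma$. For the solution with right-hand side $d$, let $\nu=\|U-\frac12D\|_v+\|W-\frac12D\|_v$. Then*

$$2d^Tz\ge\|d\|^2+\sigma\nu^2,\qquad\|z-d\|\le\nu,\qquad\ell\le\nu+\|d\|.\tag{5.4}$$

*If $\sigma=1/2$, then $\ell\le6\|d\|$.*

**Proof.** By $\mathrm{Tr}(UW)=0$, (5.1) and (5.2),

$$\tfrac12d^Tz-\tfrac14\|d\|^2=-\mathrm{Tr}\big((U-\tfrac12D)(W-\tfrac12D)\big)\ge\tfrac\sigma4\nu^2.$$

The other two bounds in (5.4) follow from the triangle inequality. For $\sigma=1/2$, the first two bounds give $\nu^2/2\le\|d\|^2+2\nu\|d\|$. Hence $\nu\le(2+\sqrt6)\|d\|\le5\|d\|$. ∎

The effect of a step is described by $z$ and $\ell$ alone. We mark quantities at the new point by a star.

**Lemma 5.5** *Let $(X,y,S)\in\widehat{\mathcal N}(\tau,\Gamma,\beta)$, and let a direction satisfy (4.1a) and $\ell\le\sqrt\tau/10$. Then $(X+\Delta X,y+\Delta y,S+\Delta S)\in\mathcal F^0$, and*

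$$\mu_*=\Big(1+\frac{v^Tz}n\Big)\mu,\qquad\Psi_*^2\le\Psi^2-2c^Tz+\frac{60\,\ell^2}\tau.\tag{5.5}$$

**Proof.** Put $r=\ell/\sqrt\tau\le1/10$, $A=V^{-1/2}UV^{-1/2}$ and $B_0=V^{-1/2}WV^{-1/2}$. Since all $t_i\ge3\tau/4$,

$$\|U\|_v^2=\sum_{i,j}\frac{2t_it_j}{t_i+t_j}A_{ij}^2\ge\tfrac34\tau\|A\|_F^2,$$

and likewise for $W$ and $B_0$. Thus $\|A\|_F+\|B_0\|_F\le2r/\sqrt3<1$. Hence $V+U\succ0$ and $V+W\succ0$, and the new point lies in $\mathcal F^0$.

The matrix $X_*S_*$ is similar to $\mu(V+U)(V+W)$. Taking traces gives $\mu_*=(1-\theta)\mu$ with $\theta=-v^Tz/n$. Observe that $|\theta|\le\|\theta I\|_F\le\|z\|\le r$.

Let $B=(B_0+\theta I)/(1-\theta)$. Then $X_*S_*/\mu_*$ is similar to $(I+A)V(I+B)V$, and

$$\rho=\|A\|_F+\|B\|_F\le\frac{(2/\sqrt3+1)\,r}{0.9}\le2.4\,r\le\tfrac14.$$

We have $B=B_0+\theta I+\theta B$. By (3.1),

$$\sum_ig(t_i)\big(A_{ii}+(B_0)_{ii}+\theta\big)=a^Tz-\frac{(v^Ta)(v^Tz)}n=c^Tz.$$

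In the neighborhood, $(\sum_ig(t_i)^2)^{1/2}\le\frac54\Psi\le\frac5{16}$. Hence $2|\theta\sum_ig(t_i)B_{ii}|\le1.5\,r^2$. Lemma 3.2 now yields

$$\Psi_*^2\le\Psi^2-2c^Tz+1.5\,r^2+57.6\,r^2,$$

which implies (5.5). ∎

We turn to Algorithm 1. The vectors $d^+$ and $d^-$ have disjoint supports. Since $-v^Td^-=\sum_i(t_i-\tau)^+$,

$$\|d^-\|^2\le-v^Td^-,\qquad(1-\tau)n\le-v^Td^-\le n.\tag{5.6}$$

The next lemma finds a combination of $d^+$ and $d^-$ that is close to $c$ and leaves the gap unchanged.

**Lemma 5.6** *Let $(X,y,S)\in\widehat{\mathcal N}(\tau,\infty,\beta)$ with $\tau\le4/9$. There is a vector $d^0=\gamma_+d^++\gamma_-d^-$, with $0\le\gamma_+\le1/\tau$ and $\gamma_-\ge0$, such that*

$$v^Td^0=0,\qquad\|d^0\|\le\|c\|,\qquad\|c-d^0\|\le\tfrac{11}{21}\|c\|.$$

**Proof.** If $d^+=0$, then $c=0$ and we take $d^0=0$. Otherwise put

$$u=d^++\frac{v^Td^+}{|v^Td^-|}\,d^-,\qquad x=\frac{(v^Td^+)^2}{n\|d^+\|^2}.$$

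Then $v^Tu=0$. The Cauchy–Schwarz inequality on the support of $d^+$ gives $x\le\tau\le4/9$. By (5.6),

$$\|u\|^2\le\|d^+\|^2+\frac{(v^Td^+)^2}{|v^Td^-|}\le\big(1+\tfrac95x\big)\|d^+\|^2.$$

Since $\tau a_i=(t_i/\tau)d_i^+$, we have $\frac34d^+\le\tau a\le d^+$ componentwise. This has two consequences. First, $(v^Ta)^2/(n\|a\|^2)\ge\frac9{16}x$, so

$$\|c\|^2\le\big(1-\tfrac9{16}x\big)\|a\|^2.$$

Second, $\|a-\frac6{7\tau}d^+\|\le\frac17\|a\|$, so

$$(a^Td^+)^2\ge\tfrac{48}{49}\|a\|^2\|d^+\|^2.$$

The product $(1+\frac95x)(1-\frac9{16}x)$ increases on $[0,4/9]$ and equals $27/20$ at the right endpoint. Also $c^Tu=a^Tu=a^Td^+>0$. Therefore

$$\frac{(c^Tu)^2}{\|c\|^2\|u\|^2}\ge\frac{48}{49}\cdot\frac{20}{27}=1-\Big(\frac{11}{21}\Big)^2.$$

Let $d^0=\gamma_+u$ be the orthogonal projection of $c$ onto the line through $u$. It has the three stated properties, and $\gamma_+>0$. Finally, $\gamma_+\|d^+\|\le\|d^0\|\le\|a\|\le\|d^+\|/\tau$. ∎

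**Proposition 5.7** *Let $(X,y,S)\in\widehat{\mathcal N}(\tau,\infty,\beta)$ with $\tau\le4/9$, and let $H_P(XS)\succeq0$. There are step lengths $\alpha_-,\alpha_+\in[0,1]$ for the directions of Algorithm 1 such that the new point lies in $\widehat{\mathcal N}(\tau,\infty,\beta)$ and*

$$\mu_*\le\Big(1-10^{-9}\beta\sqrt{\tau/n}\Big)\mu.\tag{5.7}$$

**Proof.** By Proposition 5.3 the system has margin $1/2$. Let $d^0$ be as in Lemma 5.6, and put $z^0=z(d^0)$ and $h=\|c-d^0\|$. Lemma 5.4, applied to $d^0$, gives

$$\begin{aligned}2c^Tz^0&=2(d^0)^Tz^0+2(c-d^0)^Td^0+2(c-d^0)^T(z^0-d^0)\\&\ge\|c\|^2-h^2+\tfrac12\nu^2-2h\nu\\&\ge\|c\|^2-3h^2\ \ge\ \tfrac16\|c\|^2.\end{aligned}\tag{5.8}$$

Take the step whose right-hand side is

$$d=s\Big(\tau d^0+\delta\sqrt{\tau/n}\;d^-\Big),\qquad s=10^{-6},\quad\delta=\beta/200.$$

Put $\zeta=\sqrt\tau\|c\|$. Lemma 3.3 gives $\frac5{12}\Psi^2\le\zeta^2\le\Psi^2$, and (5.6) gives $\frac59\sqrt n\le\|d^-\|\le\sqrt n$. In particular, $\|d\|\le s\sqrt\tau(\Psi+\delta)$.

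We have $d=\alpha_+d^++\alpha_-d^-$ with $\alpha_\pm\ge0$. Here $\alpha_+=s\tau\gamma_+\le1$ and $\alpha_-\le\|d\|/\|d^-\|\le1$.

By Lemma 5.4, $\ell(d)\le6s\sqrt\tau(\Psi+\delta)\le\sqrt\tau/10$, so Lemma 5.5 applies. Moreover,

$$\frac{60\,\ell(d)^2}\tau\le4320\,s^2(\Psi^2+\delta^2)\le\frac s{60}(\Psi^2+\delta^2).$$

From (5.8) and $\|z(d^-)\|\le6\sqrt n$ we obtain

$$2c^Tz(d)\ge s\Big(\frac{\zeta^2}6-12\delta\zeta\Big)\ge s\Big(\frac{\zeta^2}{12}-432\,\delta^2\Big)\ge s\Big(\frac{\Psi^2}{30}-432\,\delta^2\Big).$$

Substituting into (5.5), and using $433\delta^2\le\beta^2/60$, we find

$$\Psi_*^2\le\Big(1-\frac s{60}\Big)\Psi^2+433\,s\delta^2\le\beta^2.$$

Finally, Lemma 5.1, the equality $v^Td^0=0$ and (5.6) give

$$\frac{v^Tz(d)}n=\frac{v^Td}n\le-\tfrac59\,s\delta\sqrt{\tau/n},$$

which implies (5.7). ∎

For Algorithm 2 any margin is enough. The step lengths come from a linear complementarity problem in at most two variables.

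**Proposition 5.8** *Let $(X,y,S)\in\widehat{\mathcal N}(\tau,\Gamma,\beta)$, and suppose that the system, standard or balanced, has margin $\sigma$. There are nonnegative step lengths for the directions of Algorithm 2 such that the new point lies in $\widehat{\mathcal N}(\tau,\Gamma,\beta)$ and*

$$\mu_*\le\Big(1-\frac{\sigma\beta\omega\sqrt\tau}{540\sqrt n}\Big)\mu.\tag{5.9}$$

**Proof.** Let $e_1=-v/\sqrt n$ and $e_2=c/\|c\|$, omitting $e_2$ if $c=0$. These vectors are orthonormal. Define a matrix $J$ by $J_{kl}=e_k^Tz(e_l)$. For $d=\sum_kx_ke_k$, Lemma 5.4 gives

$$x^TJx=d^Tz(d)\ge\tfrac12\|x\|^2.$$

A linear complementarity problem whose matrix is positive definite, not necessarily symmetric, has a solution [3, Section 3.1]. Hence there is an $x$ with

$$x\ge0,\qquad Jx\ge\mathbf 1,\qquad x^T(Jx-\mathbf 1)=0,$$

where $\mathbf 1$ is the vector of ones. It can be found by trying the at most three nonempty supports. The corresponding $d$ satisfies

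$$-v^Tz(d)\ge\sqrt n,\qquad c^Tz(d)\ge\|c\|,\qquad d^Tz(d)=\mathbf 1^Tx\le\sqrt2\,\|d\|.$$

By (5.4), $\|d\|^2+\sigma\nu^2\le2\sqrt2\|d\|$. Thus $\|d\|\le2\sqrt2$ and $\sigma\nu^2\le2$, and so $\ell(d)\le3\sqrt{2/\sigma}$.

Take the step with right-hand side $sd$, where $s=\sigma\beta\omega\sqrt\tau/540$. It is a nonnegative combination of the two directions, and $\ell(sd)\le\sqrt\tau/10$. Lemma 5.5 gives (5.9). Together with Lemma 3.3, it also gives

$$\Psi_*^2\le\Psi^2-\frac{2s\omega\Psi}{\sqrt\tau}+\frac{1080\,s^2}{\sigma\tau}=\Psi^2+\frac{\sigma\omega^2}{270}\,\beta(\beta-\Psi)\le\Psi^2+(\beta+\Psi)(\beta-\Psi)=\beta^2.\qquad∎$$

### 5.3 Polynomial Complexity

We can now state the main results. The scaling matrix may change arbitrarily from one iteration to the next, subject to the stated conditions.

**Theorem 5.9** *Let $0<\tau\le4/9$ and $0<\beta\le1/4$. Suppose that $H_P(XS)\succeq0$ at every iteration. Then Algorithm 1 is well defined, its iterates lie in $\mathcal N(\tau,(1-\beta)\tau,1)$, and it reaches $\mathrm{Tr}(XS)\le\epsilon$ in*

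$$O\Big(\frac{\sqrt n}{\beta\sqrt\tau}\log\frac{\mathrm{Tr}(X^0S^0)}\epsilon\Big)$$

*iterations. The implied constant is absolute.*

**Proof.** The directions exist by Propositions 5.2 and 5.3, and Step 3 can be carried out by Proposition 5.7. The neighborhood is identified in Proposition 3.1. The bound follows from (5.7) and $1-x\le e^{-x}$. ∎

**Corollary 5.10** *For fixed $\tau$ and $\beta$, Algorithm 1 takes $O(\sqrt nL)$ iterations with any scalings from the commutative class, in particular with either H..K..M scaling. For fixed $\tau_2<\tau_1\le4/9$, the same bound holds from every starting point in $\mathcal N(\tau_1,\tau_2,\eta)$, uniformly in $\eta\ge1$, if the algorithm is run in the larger neighborhood $\widehat{\mathcal N}(\tau_2,\infty,\beta)$.*

**Proof.** In the commutative class, $H_P(XS)=PXSP^{-1}\succ0$. Apply Theorem 5.9 and part 3 of Proposition 3.1. ∎

**Theorem 5.11** *Let $0<\tau<1<\Gamma\le\infty$ and $0<\beta\le1/4$. If the system has margin $\sigma$ at every iteration, then Algorithm 2 is well defined and reaches $\mathrm{Tr}(XS)\le\epsilon$ in at most*

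$$\Big\lceil\frac{540\sqrt n}{\sigma\beta\omega\sqrt\tau}\log\frac{\mathrm{Tr}(X^0S^0)}\epsilon\Big\rceil$$

*iterations. For fixed $\tau$, $\Gamma$ and $\beta$, this gives $O(\sqrt nL)$ iterations in each of the following cases.*

1. *The standard system is used with $H_P(XS)\succeq0$. Here $\sigma=1/2$.*
2. *The standard system is used with arbitrary nonsingular $P$, and $K:=\frac{(1+\beta)\Gamma}{(1-\beta)\tau}<9$. Here $\sigma=(3-\sqrt K)/2$.*
3. *The balanced system is used with arbitrary nonsingular $P$. Here $\sigma=1$.*

*Cases 1 and 3 allow $\Gamma=\infty$.*

**Proof.** The general bound follows from Propositions 5.2 and 5.8. The three margins are given by Proposition 5.3. In case 2, Proposition 3.1 bounds the eigenvalue ratio of every iterate by $K$. ∎

**Corollary 5.12** *Fix $0<\tau<1<\Gamma$ with $\Gamma/\tau<9$. There is a $\beta>0$, independent of $n$, for which Algorithm 2 takes $O(\sqrt nL)$ iterations from every point of $\mathcal N_\infty(\tau,\Gamma)$ with every member of the MZ family, including the AHO direction.*

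**Proof.** Choose $\beta$ so small that $K<9$, and use case 2 of Theorem 5.11. ∎

The last proposition shows that the number 9 in this corollary cannot be increased.

**Proposition 5.13** *Let $0<\tau<1<\Gamma\le\infty$ with $\Gamma/\tau>9$. For all sufficiently large $n$ there are an SDO problem and a point of $\mathcal N_\infty(\tau,\Gamma)$ at which the standard system with $P=I$ and $R=-XS$ has no solution.*

**Proof.** Choose $k>3$ with $k^2\tau\le\Gamma$, and then $q$ with $2/(k-1)<q<1$. Let $h=\sqrt{2-2q^2}$. For large $n$, the number $t_0=(n-(2+k^2)\tau)/(n-3)$ lies in $[\tau,\Gamma]$. Put

$$V^2=\mathrm{diag}(\tau,\tau,k^2\tau,t_0,\dots,t_0),$$

so that $\mathrm{Tr}(V^2)=n$. Define $U$ and $W$ by their leading blocks, all other entries being zero:

$$U=\begin{pmatrix}0&1&0\\1&0&q\\0&q&h\end{pmatrix},\qquad W=\begin{pmatrix}0&1&0\\1&0&-q\\0&-q&-h\end{pmatrix}.$$

Then $\mathrm{Tr}(UW)=0$, and the leading block of $M=UV+VW$ is

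$$\sqrt\tau\begin{pmatrix}0&2&0\\2&0&(k-1)q\\0&-(k-1)q&0\end{pmatrix}.$$

Its eigenvalues $0$ and $\pm\mathrm i\sqrt{\tau((k-1)^2q^2-4)}$ are distinct and lie on the imaginary axis. By the real canonical form, $GMG^{-1}$ is skew-symmetric for some real nonsingular $G$.

Set $X=GVG^T$, $S=C=G^{-T}VG^{-1}$ and $y=0$. Take $m=1$, $A_1=G^{-T}WG^{-1}$ and $b_1=\mathrm{Tr}(A_1X)$. This point has $\mu=1$ and lies in $\mathcal N_\infty(\tau,\Gamma)$. The matrix $G$ provides coordinates as in Section 5.1, and $(U,W)\in\mathcal K$ for $P=I$.

Suppose that the system has a solution with scaled form $(U_1,W_1)$. Then $W_1=sW$ for some real $s$, $\mathrm{Tr}(WU_1)=0$, and $(U_1+V,W_1)\in\mathcal K$. Hence $(U_1+V-sU,0)\in\mathcal K$, and Lemma 5.1 gives $U_1=sU-V$. But then

$$0=\mathrm{Tr}(WU_1)=-\mathrm{Tr}(WV)=hk\sqrt\tau>0,$$

a contradiction. ∎

## 6 Conclusions and Further Works

The condition number $\kappa_\infty$ is not needed in the Li–Terlaky bound, and commutativity can be weakened to $H_P(XS)\succeq0$. Arbitrary scalings also admit an $O(\sqrt nL)$ large neighborhood method, either with the eigenvalue ratio bounded by a fixed $K<9$ or with a balanced Newton equation. The order $\sqrt nL$ itself, already known for the NT scaling, is not improved.

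Several questions remain. Our numerical constants were chosen for ease of verification and are much worse than those of [6], and our dependence on $\beta$ is $\beta^{-1}$ rather than $\beta^{-1/2}$. An implementation should therefore use a plane search and keep the explicit steps as a safeguard. For $\eta>1$ we enlarge the neighborhood, and we do not claim that the iterates stay in $\mathcal N(\tau_1,\tau_2,\eta)$. It would also be useful to know whether the factor $1/\sigma$ in Theorem 5.11 is optimal, and whether the balanced system can be solved as cheaply as the standard one.

## APPENDIX

## A A Perturbation Inequality for Trace Functions

**Lemma A.1** *Let $\psi$ be continuously differentiable on $(0,\infty)$, with $\psi(x)-x^2$ concave. Let $Z$ be diagonal, with $0\prec Z\preceq\frac43I$ and $\|\psi'(Z)\|_F\le\frac12$. Let $p\in\{1,-1\}$, and let $A,B\in\mathcal S^n$ satisfy $\rho=\|A\|_F+\|B\|_F\le\frac14$. Then*

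$$Z_*=(I+A)^{p/2}Z^{1/2}(I+B)^pZ^{1/2}(I+A)^{p/2}$$

*satisfies*

$$\mathrm{Tr}\,\psi(Z_*)\le\mathrm{Tr}\,\psi(Z)+p\sum_iZ_{ii}\psi'(Z_{ii})(A_{ii}+B_{ii})+5\rho^2.$$

**Proof.** We start with the usual proof of Klein's inequality. Let $x_j$ be the eigenvalues of $Z_*$, with orthonormal eigenvectors $q_j$. By concavity,

$$\psi(x_j)\le\psi(Z_{ii})+\psi'(Z_{ii})(x_j-Z_{ii})+(x_j-Z_{ii})^2.$$

Multiply by $(q_j)_i^2$ and sum over $i$ and $j$. With $E=Z_*-Z$, this gives

$$\mathrm{Tr}\,\psi(Z_*)\le\mathrm{Tr}\,\psi(Z)+\mathrm{Tr}(\psi'(Z)E)+\|E\|_F^2.\tag{A.1}$$

Next write

$$(I+A)^{p/2}=I+F_1,\qquad F_1=\tfrac p2A+F_2,$$

$$N=Z^{1/2}(I+B)^pZ^{1/2}=Z+N_1,\qquad N_1=pZ^{1/2}BZ^{1/2}+N_2.$$

Let $\rho_A=\|A\|_F$ and $\rho_B=\|B\|_F$. The eigenvalues of $A$ and $B$ lie in $[-\frac14,\frac14]$, so the binomial series gives

$$\|F_1\|_F\le\tfrac23\rho_A,\quad\|F_2\|_F\le\tfrac12\rho_A^2,\quad\|N\|\le\tfrac{16}9,\quad\|N_1\|_F\le\tfrac{16}9\rho_B,\quad\|N_2\|_F\le\tfrac{16}9\rho_B^2.$$

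Then $E=E_1+E_2$, where

$$E_1=p\big(\tfrac12(AZ+ZA)+Z^{1/2}BZ^{1/2}\big),$$

$$E_2=N_2+F_2Z+ZF_2+F_1N_1+N_1F_1+F_1NF_1.$$

We have $\|E_1\|_F\le\frac43\rho$ and

$$\|E_2\|_F\le\tfrac{16}9\rho_B^2+\tfrac43\rho_A^2+\tfrac{64}{27}\rho_A\rho_B+\tfrac{64}{81}\rho_A^2\le\tfrac94\rho^2.$$

Thus $\|E\|_F\le1.9\rho$. In (A.1), the term $\mathrm{Tr}(\psi'(Z)E_1)$ is the linear term of the lemma. The remaining terms add at most $\frac98\rho^2+3.61\rho^2\le5\rho^2$. ∎

## References

[1] W. Ai and S. Zhang. An $O(\sqrt nL)$ iteration primal-dual path-following method, based on wide neighborhoods and large updates, for monotone LCP. *SIAM J. Optim.*, 16:400–417, 2005.

[2] F. Alizadeh, J.-P.A. Haeberly, and M.L. Overton. Primal-dual interior-point methods for semidefinite programming: Convergence rates, stability and numerical results. *SIAM J. Optim.*, 8:746–768, 1998.

[3] R.W. Cottle, J.-S. Pang, and R.E. Stone. *The Linear Complementarity Problem*. Academic Press, 1992.

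[4] C. Helmberg, F. Rendl, R.J. Vanderbei, and H. Wolkowicz. An interior-point method for semidefinite programming. *SIAM J. Optim.*, 6:342–361, 1996.

[5] M. Kojima, S. Shindoh, and S. Hara. Interior-point methods for the monotone semidefinite linear complementarity problem in symmetric matrices. *SIAM J. Optim.*, 7:86–125, 1997.

[6] Y. Li and T. Terlaky. A new class of large neighborhood path-following interior point algorithms for semidefinite optimization with $O(\sqrt n\log\frac{\mathrm{Tr}(X^0S^0)}\epsilon)$ iteration complexity. *SIAM J. Optim.*, 20:2853–2875, 2010. Numbering refers to the preprint of July 2, 2008.

[7] S. Mizuno, M.J. Todd, and Y. Ye. On adaptive-step primal-dual interior-point algorithms for linear programming. *Math. Oper. Res.*, 18:964–981, 1993.

[8] A. Mohammad-Nezhad, P. Sampourmahani, and T. Terlaky. Ramification of weighted central paths and super-linear interior-point methods for semi-definite optimization. arXiv:2611.07080, 2026.

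[9] R.D.C. Monteiro. Primal-dual path-following algorithms for semidefinite programming. *SIAM J. Optim.*, 7:663–678, 1997.

[10] R.D.C. Monteiro. Polynomial convergence of primal-dual algorithms for semidefinite programming based on the Monteiro and Zhang family of directions. *SIAM J. Optim.*, 8:797–812, 1998.

[11] R.D.C. Monteiro and P. Zanjácomo. A note on the existence of the Alizadeh-Haeberly-Overton direction for semidefinite programming. *Math. Program.*, 78:393–396, 1997.

[12] R.D.C. Monteiro and Y. Zhang. A unified analysis for a class of long-step primal-dual path-following interior-point algorithms for semidefinite programming. *Math. Program.*, 81:281–299, 1998.

[13] Y.E. Nesterov and M.J. Todd. Primal-dual interior-point methods for self-scaled cones. *SIAM J. Optim.*, 8:324–364, 1998.

[14] M. Pirhaji, M. Zangiabadi, and H. Mansouri. A Mehrotra predictor-corrector interior-point algorithm for semidefinite optimization. *Turkish J. Math.*, 41, 2017.

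[15] M. Shida, S. Shindoh, and M. Kojima. Existence and uniqueness of search directions in interior-point algorithms for the SDP and the monotone SDLCP. *SIAM J. Optim.*, 8:387–396, 1998.

[16] M.J. Todd, K.C. Toh, and R.H. Tütüncü. On the Nesterov–Todd direction in semidefinite programming. *SIAM J. Optim.*, 8:769–796, 1998.

[17] L. Tunçel and H. Wolkowicz. Strengthened existence and uniqueness conditions for search directions in semidefinite programming. *Linear Algebra Appl.*, 400:31–60, 2005.

[18] M. Yamashita and Y. Yang. A one-factorization predictor-corrector long-step arc-search method and a curvature-amplified variant for semidefinite programming with a homogeneous self-dual embedding. arXiv:2609.34275, 2026.

[19] Y. Zhang. On extending some primal-dual interior-point algorithms from linear programming to semidefinite programming. *SIAM J. Optim.*, 8:365–386, 1998.
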